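# Optimal convergence ratios per round of forward–backward splitting for strongly monotone inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the inclusion $0\in(A+B_1+\dots+B_p)(x)$ in a Hilbert space. The operator $A$ is maximally monotone and $\gamma$-strongly monotone. Each $B_l$ ranges over a class of monotone Lipschitz operators with five elementary closure properties, to which we attach a function $\Gamma_l$ defined by an extremal problem. We prove that, in infinite dimension, the best convergence ratio of deterministic methods, per round of finitely many simultaneous forward evaluations, is $\inf\{r:\sum_l\Gamma_l(r)<\gamma\}$. It is the same as for $A=\gamma I$, and every larger ratio is attained with constant coefficients and one backward step per round. For the sum of a smooth convex gradient, a skew operator and a cocoercive operator, the ratio solves an explicit equation, and one evaluation of each operator per round suffices. We also show that every constant-coefficient multistep method which converges linearly for the equations $\gamma x+B(x)=0$ of such a class has a forward–backward counterpart with an arbitrarily small loss in the ratio. For the class of all monotone Lipschitz operators the optimal ratio is characterized and bounded, but not evaluated.

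**Keywords** Forward–backward method · Operator splitting method · Linear convergence · Oracle complexity

**Mathematics Subject Classification** 47H05 · 47J25 · 65J15 · 90C60

## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. Our subject is the variational inclusion

$$\text{Find } x^*\in H \text{ such that } 0\in(A+B_1+\dots+B_p)(x^*), \tag{VI}$$

in which $A:H\rightrightarrows H$ is maximally monotone and $\gamma$-strongly monotone, $\gamma>0$, and the $B_l:H\to H$ are monotone and Lipschitz continuous. It has exactly one solution. Two models may be kept in mind.

The first is the minimization of $f+g$, with $f$ smooth and convex and $g$ strongly convex. Here $A=\partial g$ and $B_1=\nabla f$. The second is a saddle point problem with bilinear coupling. There the smooth terms give a gradient $B_1$, and the coupling gives a skew linear operator $B_2$.

For $p=1$ and $B=B_1$, the classical schemes are the forward–backward method, whose rate was studied by Chen and Rockafellar (1997), and the method of Tseng (2000). Malitsky and Tam (2020) proposed the forward-reflected-backward method

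$$x_{n+1}=J_{\lambda A}\big(x_n-2\lambda B(x_n)+\lambda B(x_{n-1})\big),\qquad J_{\lambda A}=(I+\lambda A)^{-1}, \tag{FRB}$$

with $\lambda<1/(2L)$ for an $L$-Lipschitz $B$. Hieu et al. (2021) gave it an adaptive stepsize, proved R-linear convergence, and asked in their Remark 3.2 for a bound on the convergence ratio. For variational inequalities, Kotsalis et al. (2022) obtained a ratio of about $1-\gamma/(2L)$ with a related method. Behind such estimates lie more basic questions. What is the best ratio that any method can have? Can adaptivity improve it? How much of it is lost because of the multi-valued term?

Exact answers are available for special classes. For linear equations they come from polynomial approximation (Nemirovsky 1992; Azizian et al. 2020; Shugart and Altschuler 2025). For smooth strongly convex minimization, the ratio of the triple momentum method (Van Scoy et al. 2018) is optimal (Drori and Taylor 2022), and Upadhyaya et al. (2026) extended this to composite minimization. Bok and Altschuler (2025) and Li et al. (2025) add proximal steps or projections to minimization methods whose convergence proofs have a prescribed form. For bilinear saddle point problems, upper and lower bounds agree up to constant factors (Kovalev et al. 2022; Zhang et al. 2022).

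A general theory meets two obstacles. The pairwise inequalities for monotonicity and Lipschitz continuity do not characterize the finite data of a monotone Lipschitz operator (Ryu et al. 2020). Also, the obvious way of inserting a resolvent may lose convergence. For a rotation $B$, (FRB) converges for $\lambda<1/(\sqrt3L)$ if $A=0$, but only for $\lambda<1/(2L)$ if $A=B$ (Shehu 2026).

In this paper, we answer the three questions for all *admissible* classes (Definition 2.1). We count rounds, each consisting of finitely many simultaneous forward evaluations. Lower bounds concern deterministic methods in infinite dimension.

1. Each class has a cost function $\Gamma$, and costs add: the optimal ratio is $\rho_*=\inf\{r:\sum_l\Gamma_l(r)<\gamma\}$. No method does better, even for $A=\gamma I$. Every ratio above $\rho_*$ is attained, for all $A$, by a method with constant coefficients and one backward step per round (Theorem 3.3).

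2. Let $B_1$ be an $L_1$-Lipschitz convex gradient, $B_2$ affine with skew linear part of norm at most $L_2$, and $B_3$ be $1/L_3$-cocoercive. Then $\rho_*$ is the root in $(0,1)$ of
$$\frac{L_1(1-r)^2}{r(2-r)}+\frac{L_2}{2}\Big(\frac1r-r\Big)+\frac{L_3}{2}\Big(\frac1r-1\Big)=\gamma, \tag{1}$$
and it is approached by explicit methods that evaluate each operator once per round (Theorem 4.1).

3. Every constant-coefficient multistep method that converges linearly for the equations $\gamma x+B(x)=0$ of an admissible class yields a method for the inclusions. The new method uses one forward and one backward step per iteration and loses arbitrarily little in the ratio (Theorem 3.4).

In items 1 and 3 the backward step is a resolvent of $A-\gamma I$, and the coefficients come from a separation argument. In item 1 we have no bound on the number of evaluations per round. The coefficients depend on the classes and on $\gamma$, so the methods are not parameter-free.

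Several tools are borrowed. Chains and resisting oracles are standard in lower bounds (Nemirovsky 1992; Carmon et al. 2020). Weighted quadratic inequalities, lossless separation and the factorization of multipliers come from control theory (Zames and Falb 1968; Megretski and Treil 1993; Lessard et al. 2016). Reading a method from the multipliers of orthogonality conditions is an idea of Drori and Taylor (2020). We apply separation to the operators themselves, so no interpolation conditions are needed.

Section 2 introduces the classes and proves three lemmas. Section 3 contains the algorithm and the general theorems. Section 4 computes and estimates cost functions.

## 2 Preliminaries

Standard facts on monotone operators are taken from Bauschke and Combettes (2017). A *class* $\mathcal B$ assigns to each real Hilbert space $E$ a set $\mathcal B(E)$ of maps $E\to E$.

**Definition 2.1** A class $\mathcal B$ is *admissible* if the following hold.

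(C1) Its members are monotone and $L$-Lipschitz for a common $L$, and $0\in\mathcal B(E)$ for all $E$.

(C2) If $B\in\mathcal B(E)$, $t>0$ and $u,v\in E$, then $x\mapsto t^{-1}B(tx+u)+v$ belongs to $\mathcal B(E)$.

(C3) If $B\in\mathcal B(E)$ and $B'\in\mathcal B(E')$, then $B\oplus B'\in\mathcal B(E\oplus E')$.

(C4) If $B\in\mathcal B(E)$ and $U:E'\to E$ is a linear isometry, then $U^*BU\in\mathcal B(E')$.

(C5) Each $\mathcal B(E)$ is closed under pointwise limits of sequences.

The following classes are admissible:

- $\mathcal M_L$, the monotone $L$-Lipschitz operators;
- $\mathcal G_L$, the $L$-Lipschitz gradients of convex functions;
- $\mathcal S_L$, the affine maps whose linear part is skew and has norm at most $L$;
- $\mathcal C_L$, the $1/L$-cocoercive operators.

So are intersections of admissible classes, the $n$-cyclically monotone members of $\mathcal M_L$, and the operators $F-\gamma I$ with $F$ $\gamma$-strongly monotone and $L$-Lipschitz, $L\ge\gamma$.

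From now on all classes are admissible. For members $B,B'$ and $t\in(0,1)$, the class contains

$$\sqrt t\,B(\cdot/\sqrt t)\ \oplus\ \sqrt{1-t}\,B'(\cdot/\sqrt{1-t}). \tag{2}$$

Applying (C4) with $Ux=(\sqrt t\,x,\sqrt{1-t}\,x)$ shows that $\mathcal B(E)$ is convex.

Let $e_1,e_2,\dots$ be the standard basis of $\ell^2$, and let $V_j=\operatorname{span}(e_1,\dots,e_j)$, $V_0=\{0\}$. A map $C:\ell^2\to\ell^2$ is a *chain* if $C(V_j)\subset V_{j+1}$ for all $j\ge0$. For $r\in(0,1)$ let $d\in\ell^2$ have coordinates $d_i=\sqrt{1-r^2}\,r^{i-1}$. Then $\|d\|=1$ and $\operatorname{dist}(d,V_j)=r^j$.

**Definition 2.2** The *cost function* of $\mathcal B$ is
$$\Gamma_{\mathcal B}(r)=\sup\{\theta\ge0:\ C(d)=-\theta d\ \text{ for some chain } C\in\mathcal B(\ell^2)\}.$$

**Lemma 2.1** *We have $0\le\Gamma_{\mathcal B}(r)\le L(1/r-r)$. If $\theta=0$ or $0<\theta<\Gamma_{\mathcal B}(r)$, then $C(d)=-\theta d$ for some chain $C\in\mathcal B(\ell^2)$.*

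*Proof* The second assertion holds because the chains in $\mathcal B(\ell^2)$ form a convex set containing $0$. For the first, let $C(d)=-\theta d$ and $z=d_1e_1$. Since $C(0)\in V_1$ and $C(z)\in V_2$,
$$0\le\langle C(d)-C(z),d-z\rangle=-\theta r^2-d_2\langle C(z)-C(0),e_2\rangle\le-\theta r^2+Ld_1d_2 .$$
It remains to note that $d_1d_2=r(1-r^2)$. ◻

Let $E_r$ be the Hilbert space of sequences $x=(x_k)_{k\in\mathbb Z}$ in $E$ with inner product and norm
$$[x,y]=\sum_k r^{-2k}\langle x_k,y_k\rangle,\qquad \|x\|_r^2=[x,x]<\infty .$$
The delay $(Sx)_k=x_{k-1}$ satisfies $[Sx,Sy]=r^{-2}[x,y]$.

A *filter* is a real rational function $M(w)=\sum_{j\ge0}M_jw^j$ without poles in $|w|\le1/r$. For a filter or a real Laurent polynomial $M$ we write $Mx=\sum_jM_jS^jx$. This is a bounded operator on $E_r$. With $\hat x(w)=\sum_kx_kw^k$, Parseval's identity reads
$$[Mx,y]=\int\operatorname{Re}\langle M(w)\hat x(w),\hat y(w)\rangle, \tag{3}$$
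where $\int$ is the mean over $|w|=1/r$ and $E$ is complexified.

If $B\in\mathcal B(E)$ and $B(0)=0$, we let $B$ act on $E_r$ term by term. This action commutes with $S$. A *test* is a pair $(B,x)$, in any space $E$, with $B\in\mathcal B(E)$, $B(0)=0$ and $\|x\|_r=1$.

**Lemma 2.2** *(i) The termwise action of such a $B$ belongs to $\mathcal B(E_r)$.*

*(ii) Fix finitely many expressions $[M\,B(Yx)+M'x,x]$, where $M,M',Y$ are real Laurent polynomials. The vectors of their values over all tests form a bounded convex set.*

*Proof* (i) In the coordinates $r^{-k}x_k$, the action is the direct sum of the maps $r^{-k}B(r^k\,\cdot)$. It is the pointwise limit of finite partial sums extended by zero.

(ii) Boundedness follows from (C1). Given tests $(B,x)$ and $(B',x')$, the operator (2) and the sequence $(\sqrt t\,x,\sqrt{1-t}\,x')$ form a test. Its values are the corresponding convex combinations. ◻

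**Lemma 2.3** *Let $X_0,X_1,\dots$ span a dense subspace of $E$. Let $B^\nu\in\mathcal B(E^\nu)$ with $B^\nu(0)=0$, and let $X_k^\nu\in E^\nu$ satisfy $\langle X^\nu_j,X^\nu_k\rangle\to\langle X_j,X_k\rangle$ as $\nu\to\infty$. Then there is $B\in\mathcal B(E)$ with $B(0)=0$ such that, along a subsequence,*
$$\Big\langle B^\nu\Big(\sum_jc_jX_j^\nu\Big),X_k^\nu\Big\rangle\to\Big\langle B\Big(\sum_jc_jX_j\Big),X_k\Big\rangle$$
*for all $k$ and all finitely supported $c$.*

*Proof* Write $X_c=\sum_jc_jX_j$, define $X_c^\nu$ likewise, and put $\omega^\nu(c,c')=\langle B^\nu(X^\nu_c),X^\nu_{c'}\rangle$. This function is linear in $c'$, vanishes for $c=0$, and satisfies
$$|\omega^\nu(c,c')-\omega^\nu(\tilde c,c')|\le L\|X^\nu_c-X^\nu_{\tilde c}\|\,\|X^\nu_{c'}\| .$$
A diagonal argument over rational $c,c'$ gives a subsequence converging for all $c,c'$. The limit $\omega$ obeys the same estimate with $X$ in place of $X^\nu$. By the Riesz theorem, $\omega(c,c')=\langle B(X_c),X_{c'}\rangle$ for an $L$-Lipschitz map $B$ with $B(0)=0$. This map extends continuously to $E$.

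Let $E'=\operatorname{span}(X_0,\dots,X_n)$, with orthogonal projection $\Pi$ and orthonormal basis $(X_{c_i})$. The Gram matrix of the vectors $X^\nu_{c_i}$ tends to the identity. Hence, for large $\nu$, there are isometries $U_\nu:E'\to E^\nu$ with $\|U_\nu X_{c_i}-X^\nu_{c_i}\|\to0$. Then $U_\nu^*B^\nu U_\nu\to\Pi B|_{E'}$ pointwise, so $\Pi B|_{E'}\in\mathcal B(E')$. Its extension by zero, $\Pi B\Pi$, lies in $\mathcal B(E)$ and tends pointwise to $B$ as $n\to\infty$. ◻

## 3 Algorithm

Fix $r\in(0,1)$. A *scheme of width $m$* is an expression
$$\Psi(B,x)=Kx+\sum_{i=1}^mG_i\,B(Y_ix),$$
where $K,G_i,Y_i$ are filters with
$$K(1)=0,\qquad Y_i(1)=1,\qquad G_i(0)=0,\qquad \sum_iG_i(1)=1. \tag{4}$$
Its *cost* on $\mathcal B$ is the least $\theta\ge0$ such that
$$[\Psi(B,x),x]\ge-\theta\|x\|_r^2 \tag{5}$$
for all $E$, all $x\in E_r$ and all $B\in\mathcal B(E)$ with $B(0)=0$. By (C2), it is enough to verify (5) on tests.

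Assume that $B_l\in\mathcal B_l(H)$ for $l=1,\dots,p$. Let $L$ be the sum of the Lipschitz constants of these classes.

**Algorithm 3.1** (Filtered forward–backward method).

**Initialization:** *Select schemes $\Psi_l$ whose costs on $\mathcal B_l$ have a sum $\theta<\gamma$. Put $\mu=\sum_lK_l(0)$, where $K_l$ is the filter $K$ of $\Psi_l$. Take $x_0\in H$ and set $x_k=x_0$ for $k<0$.*

**Iterative Step:** *For $n\ge1$, the vector $z_n=\mu x_n-\sum_l\Psi_l(B_l,x)_n$ involves only the $x_k$ with $k<n$. Compute it and put*
$$x_n=(\mu I+A)^{-1}(z_n).$$

Step $n$ needs new forward values only at the points $(Y_ix)_{n-1}$, and these can be computed simultaneously. Since the filters are rational, they are realized by finite recursions with constant coefficients. Method (FRB) corresponds to $K=(1-w)/\lambda$, $G=2w-w^2$, $Y=1$.

Applying (5) to a sequence supported at one index gives $\mu\ge-\theta>-\gamma$. So the backward step is well defined: it is a rescaled resolvent of the maximally monotone operator $A-\gamma I$. If $\mu>0$, as in all examples of Sect. 4, it is $J_{A/\mu}(z_n/\mu)$.

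### 3.1 Convergence of Algorithm 3.1

**Theorem 3.1** *For every maximally monotone, $\gamma$-strongly monotone $A$ and all $B_l\in\mathcal B_l(H)$, Algorithm 3.1 satisfies*
$$\sum_{n\ge0}r^{-2n}\|x_n-x^*\|^2\le\frac{L+\gamma}{(\gamma-\theta)(1-r^2)}\,\|x_0-x^*\|^2. \tag{6}$$

*Proof* Fix $n$. Put $u_k=x_k-x^*$ for $k\le n$ and $u_k=0$ for $k>n$, so that $u\in H_r$. Let
$$\bar B_l=B_l(x^*+\cdot)-B_l(x^*),\qquad v=\sum_l\Psi_l(\bar B_l,u).$$
By (4), $v_k=\sum_l\big(\Psi_l(B_l,x)_k-B_l(x^*)\big)$ for $k\le n$.

For $1\le k\le n$ we have $-\sum_l\Psi_l(B_l,x)_k\in A(x_k)$, while $-\sum_lB_l(x^*)\in A(x^*)$. Strong monotonicity gives $\langle v_k+\gamma u_k,u_k\rangle\le0$. For $k\le0$ we have $v_k=\sum_l\bar B_l(u_0)$, so $\langle v_k+\gamma u_k,u_k\rangle\le(L+\gamma)\|u_0\|^2$. Summing and using (5), we get
$$(\gamma-\theta)\|u\|_r^2\le[v+\gamma u,u]\le\frac{L+\gamma}{1-r^2}\|u_0\|^2 .$$
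Now let $n\to\infty$. ◻

### 3.2 The optimal convergence ratio

The next theorem says that chains are the only obstruction to cheap schemes.

**Theorem 3.2** *For every admissible class $\mathcal B$ and every $r\in(0,1)$, the infimum of the costs of all schemes equals $\Gamma_{\mathcal B}(r)$.*

*Proof* The argument has three steps.

**Claim 1:** Every scheme has cost at least $\Gamma_{\mathcal B}(r)$.

*Proof of Claim 1.* Suppose that a scheme has cost $\theta<\Gamma_{\mathcal B}(r)$. Choose $\gamma$ strictly between these numbers and a chain $C\in\mathcal B(\ell^2)$ with $C(d)=-\gamma d$. Run Algorithm 3.1 in $\ell^2$ with $A=\gamma I$, $B_1=C$ and $x_0=0$. The solution is $d$, and $x_n\in V_n$ by induction. Hence $\|x_n-d\|\ge r^n$ for all $n$, contrary to (6).

Now fix $\theta>\Gamma_{\mathcal B}(r)$. Let $Y_1,Y_2,\dots$ list the polynomials with rational coefficients and $Y_i(1)=1$. For a test $(B,x)$ put
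$$\varphi_i=[S\,B(Y_ix),x],\qquad\psi_j=[x-S^jx,x].$$
Let $W_m\subset\mathbb R^{2m}$ be the closure of the set of all vectors $(\varphi_1,\dots,\varphi_m,\psi_1,\dots,\psi_m)$. By Lemma 2.2 it is compact and convex. Consider also the ray
$$R_m=\{(-t,\dots,-t,0,\dots,0):t\ge\theta\},$$
with $m$ entries of each kind.

**Claim 2:** $W_m\cap R_m=\emptyset$ for some $m$.

*Proof of Claim 2.* Suppose not. Since $\varphi_1$ is bounded, there are a number $t\ge\theta$ and tests $(B^\nu,x^\nu)$ along which $\varphi_i\to-t$ and $\psi_j\to0$ for all $i,j$. Put
$$X^\nu_k=S^{-k}x^\nu,\qquad X_k=-\sum_{i>k}d_ie_i\in\ell^2\qquad(k\ge0).$$
For $j\le k$ we have
$$[X_j^\nu,X_k^\nu]=r^{2k}[S^{k-j}x^\nu,x^\nu]\to r^{2k}=\langle X_j,X_k\rangle .$$
Apply Lemma 2.3 to the termwise actions of the $B^\nu$. We obtain $B\in\mathcal B(\ell^2)$ with $B(0)=0$.

Let $k\ge1$, and let $c_0,\dots,c_{k-1}$ be rational numbers with sum $1$. The polynomial $Y=\sum_jc_jw^{k-1-j}$ is on our list, and
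$$\Big[B^\nu\Big(\sum_jc_jX^\nu_j\Big),X^\nu_k\Big]=r^{2k}[S\,B^\nu(Yx^\nu),x^\nu]\to-tr^{2k}.$$
The affine hull of $X_0,\dots,X_{k-1}$ is $V_{k-1}-d$. By continuity,
$$\langle B(z-d),X_k\rangle=-tr^{2k}=\langle td,X_k\rangle\qquad\text{for all }z\in V_{k-1}. \tag{7}$$

Define $C(z)=B(z-d)-td$, a member of $\mathcal B(\ell^2)$. If $z\in V_j$, then (7) shows that $C(z)$ is orthogonal to every $X_k$ with $k\ge j+1$. Hence $C(z)\in V_{j+1}$. Thus $C$ is a chain with $C(d)=-td$, which contradicts $t>\Gamma_{\mathcal B}(r)$.

**Claim 3:** Some scheme has cost at most $\theta$.

*Proof of Claim 3.* Separate $W_m$ strictly from $R_m$. This gives real numbers $g_i,\kappa_j$ and $\delta>0$ such that
$$\sum_ig_i(\varphi_i+t)+\sum_j\kappa_j\psi_j\ge\delta$$
for all tests and all $t\ge\theta$. Letting $t\to\infty$ shows that $\sum_ig_i\ge0$.

Take $t=\theta$. Since $\varphi_1$ is bounded, we may increase $g_1$ slightly and keep the left side nonnegative. After rescaling, we may therefore assume $\sum_ig_i=1$. The filters $G_i=g_iw$, $Y_i$ and $K=\sum_j\kappa_j(1-w^j)$ then satisfy (4) and (5). ◻

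We now compare Algorithm 3.1 with all other methods. An *$N$-round method* is any deterministic procedure of the following kind. It knows $x_0$, $\gamma$, the classes and the whole operator $A$. In each of $N$ rounds it chooses finitely many points, depending arbitrarily on earlier answers, and receives the values of all $B_l$ at them. It then returns a point $x_N$. An evaluation that depends on the result of another one belongs to a later round, so an iteration of Tseng's method takes two rounds.

Put
$$\mathcal E_N=\inf_{\text{methods}}\ \sup\ \frac{\|x_N-x^*\|}{\|x_0-x^*\|},$$
where the supremum is over all problems (VI) with $B_l\in\mathcal B_l(H)$ and $x^*\ne x_0$. Define $\mathcal E^0_N$ in the same way with $A=\gamma I$ fixed.

**Theorem 3.3** *Let $H$ be infinite-dimensional, $\gamma>0$, and let $\mathcal B_1,\dots,\mathcal B_p$ be admissible. Put*
$$\rho_*=\inf\Big\{r\in(0,1):\sum_l\Gamma_{\mathcal B_l}(r)<\gamma\Big\}.$$
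*Then $\rho_*<1$, $\rho_*^N\le\mathcal E^0_N\le\mathcal E_N$ for all $N\ge1$, and*
$$\lim_{N\to\infty}(\mathcal E_N^0)^{1/N}=\lim_{N\to\infty}\mathcal E_N^{1/N}=\rho_* .$$
*For every $r\in(\rho_*,1)$, one instance of Algorithm 3.1 satisfies $\|x_n-x^*\|\le c\,r^n\|x_0-x^*\|$ for all $n$ and all these problems, with a common constant $c$.*

*Proof* Lemma 2.1 gives $\rho_*<1$. If $r>\rho_*$, there is $r'\le r$ with $\sum_l\Gamma_{\mathcal B_l}(r')<\gamma$. Theorems 3.2 and 3.1, applied at $r'$, prove the last assertion. The remaining assertions follow by letting $r\uparrow\rho_*$ in the next claim, which is needed only if $\rho_*>0$.

**Claim:** If $\sum_l\Gamma_{\mathcal B_l}(r)\ge\gamma$, then $\mathcal E^0_N\ge r^N$.

*Proof of the Claim.* By (C2) we may assume $x_0=0$. Let $0<\varepsilon<1$. Lemma 2.1 provides chains $C_l\in\mathcal B_l(\ell^2)$ with $\sum_lC_l(d)=-(1-\varepsilon)\gamma d$. By strong monotonicity, the zero $z^*$ of $\gamma I+\sum_lC_l$ satisfies $\|z^*-d\|\le\varepsilon$.

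Run any $N$-round method, and construct orthonormal vectors $u_1,u_2,\dots$ in $H$ as follows. When the points of round $k$ are submitted, choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to all points submitted so far. At a point $y$ of this round, answer for the $l$th operator with
$$\sum_{i\le k}\langle C_l(\eta),e_i\rangle u_i,\qquad\text{where }\ \eta=\sum_{i<k}\langle y,u_i\rangle e_i\in V_{k-1}.$$
At the end, choose $u_{N+1},u_{N+2},\dots$ orthogonal to all submitted points and to $x_N$.

Let $Ue_i=u_i$ and $B_l=UC_lU^*$. This operator is unitarily equivalent to $C_l\oplus0$, so it belongs to $\mathcal B_l(H)$. For a point $y$ of round $k$ we have $U^*y=\eta$ and $C_l(\eta)\in V_k$. Thus every answer given was the true value $B_l(y)$.

The solution is $x^*=Uz^*$, and $U^*x_N\in V_N$. Therefore
$$\|x_N-x^*\|\ge\operatorname{dist}(z^*,V_N)\ge r^N-\varepsilon,\qquad\|x_0-x^*\|\le1+\varepsilon .$$
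Let $\varepsilon\to0$. ◻

**Remark 3.1** In this model, adaptive stepsizes, linesearches, unbounded memory and additional backward steps cannot improve the worst-case ratio. The multi-valued term does not worsen it. Moreover, a scheme can be designed for each $B_l$ separately, with no loss when the schemes are added.

### 3.3 Methods with one forward evaluation

Theorem 3.2 does not control the width. We now show that width one is available whenever the equation can be solved by a multistep method. Let $F=\gamma I+B$ and consider
$$y_k=\sum_{j=1}^m\big(a_jy_{k-j}-c_jF(y_{k-j})\big)\quad(k\ge m),\qquad\sum_ja_j=1, \tag{8}$$
with real constants $a_j,c_j$. The evaluation points of the heavy ball, triple momentum and optimistic gradient methods obey recursions of this form.

**Theorem 3.4** *Let $\mathcal B$ be admissible, $\gamma>0$ and $0\le\rho<1$. Suppose that, for every $E$, every $B\in\mathcal B(E)$ and all starting values, the method (8) satisfies $\limsup_k\|y_k-F^{-1}(0)\|^{1/k}\le\rho$. Then for every $r\in(\rho,1)$ there is a scheme of width one whose cost is less than $\gamma$.*

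*Consequently, Algorithm 3.1 attains (6) for all maximally monotone, $\gamma$-strongly monotone $A$ and all $B\in\mathcal B(H)$, with one forward evaluation and one backward step per iteration.*

*Proof* Put $P=1-\sum_ja_jw^j$, $Q=\sum_jc_jw^j$ and $D=P+\gamma Q$. Then (8) reads $(Dy+QB(y))_k=0$.

**Claim 1:** There are a real Laurent polynomial $M$ and $\delta>0$ such that
$$[M(Dy+QB(y)),y]\ge\delta\|y\|_r^2 \tag{9}$$
whenever $B\in\mathcal B(E)$, $B(0)=0$ and $y\in E_r$.

*Proof of Claim 1.* For a test $(B,y)$ let $\chi_j=[S^j(Dy+QB(y)),y]$, $j\in\mathbb Z$. Suppose that, for some $n$, the origin lies outside the closure of the set of vectors $(\chi_j)_{|j|\le n}$. Then Lemma 2.2, strict separation and (C2) give (9).

Otherwise there are tests $(B^\nu,y^\nu)$ along which every $\chi_j$ tends to zero. Put $X_k^\nu=S^{-k}y^\nu$ for $k\ge0$. Along a subsequence all the products $[X^\nu_j,X^\nu_k]$ converge. Their limits form a positive semidefinite kernel, so they are the inner products of vectors $X_k$ spanning a dense subspace of some Hilbert space $E$. Note that $\|X_k\|=r^k$.

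Let $B\in\mathcal B(E)$ be given by Lemma 2.3. For $k\ge m$ and $i\ge0$,
$$\Big\langle X_k-\sum_j\big(a_jX_{k-j}-c_jF(X_{k-j})\big),X_i\Big\rangle=r^{2i}\lim_\nu\chi_{i-k}=0 .$$
Thus $(X_k)$ is a trajectory of (8), with $F(0)=0$ and $\|X_k\|=r^k$. This contradicts $r>\rho$.

**Claim 2:** On $|w|=1/r$ we have $M=M_+\overline{M_-}$, where $M_\pm$ are real polynomials without zeros in $|w|\le1/r$, and $M_-(1)=1$.

*Proof of Claim 2.* Taking $B=0$ in (9) and using (3), we find
$$\operatorname{Re}(MD)\ge\delta\quad\text{on }|w|=1/r. \tag{10}$$
The polynomial $D$ has no zero $w_0$ in the closed disc. Indeed, $D(0)=1$, and for any other $w_0$ the sequence $y_k=w_0^{-k}$ would be a trajectory in $\mathbb C=\mathbb R^2$, for $B=0$, with $|y_k|\ge r^k$.

By (10), $M$ therefore has no zero on the circle and has winding number zero. Choose $n\ge0$ so that $w^nM$ is a polynomial. It has exactly $n$ zeros $w_1,\dots,w_n$ in the open disc, and their list is invariant under conjugation. Hence $M=M_+\prod_i(1-w_i/w)$, with $M_+$ as required. On the circle, the product is the conjugate of $M_-=\prod_i(1-r^2w_iw)$, which has no zero in the closed disc. Moving a real constant between the factors gives $M_-(1)=1$.

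**Claim 3:** These factors define the required scheme.

*Proof of Claim 3.* The filter $h=M_+D/M_-$ satisfies $\operatorname{Re}h=\operatorname{Re}(MD)/|M_-|^2>0$ on the circle, and hence in the disc. Since $P(1)=0$, it follows that
$$\gamma M_+(1)Q(1)=h(1)>0 .$$
Multiplying $M$, $M_+$ and $\delta$ by a positive number, we may assume $M_+(1)Q(1)=1$. Then
$$Y=1/M_-,\qquad G=M_+Q,\qquad K=h-\gamma$$
satisfy (4). For $x\in E_r$ and $y=Yx$, relations (3) and (9) give
$$[\Psi(B,x)+\gamma x,x]=[M_+(Dy+QB(y)),M_-y]\ge\delta\|y\|_r^2\ge\frac{\delta\,\|x\|_r^2}{\max_{|w|=1/r}|M_-|^2}.$$
So the cost is less than $\gamma$. ◻

## 4 Illustrations

In this section $\zeta=rw$. The circle in (3) becomes $|\zeta|=1$, and the point $w=1$ becomes $\zeta=r$. We write $T$ for the right shift on $\ell^2$, so that $T^*d=rd$ and $Td=(d-d_1e_1)/r$. In Examples 1–3 we give a chain and matching schemes of width one. Theorem 3.2 then identifies the cost function.

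**Example 1.** For cocoercive operators,
$$\Gamma_{\mathcal C_L}(r)=\frac L2\Big(\frac1r-1\Big).$$

The chain $C(z)=\frac L2(z-Tz)-\frac{Ld_1}{2r}e_1$ gives the lower bound. For the upper bound take $Y=1$, $G=w$ and $K=\frac L2(1-w)$. Then
$$\Psi(B,x)=\tfrac L2x+S\big(B(x)-\tfrac L2x\big).$$
Since $B-\frac L2I$ is $\frac L2$-Lipschitz and $\|S\|=1/r$, the cost is at most $\frac L2(1/r-1)$.

**Example 2.** For skew operators,
$$\Gamma_{\mathcal S_L}(r)=\frac L2\Big(\frac1r-r\Big).$$

The chain $C(z)=\frac L2(T^*z-Tz)-\frac{Ld_1}{2r}e_1$ gives the lower bound. For $0<s<r$ put $\theta=\frac L2(1/s-s)$ and
$$Y=1,\qquad G=\frac{(1+s^2)w}{1+s^2w^2},\qquad K=\frac{L(1+s^2)}{2s}\,\frac{1-s^2w^2}{1+s^2w^2}-\theta .$$
These filters satisfy (4). If $B$ is skew and linear and $v$ is a complex unit vector, then $\langle Bv,v\rangle=icL$ with $c\in[-1,1]$. With $\xi=sw$ we have $|\xi|<1$ and
$$K+\theta+icL\,G=\frac{L(1+s^2)}{2s}\Big(\frac{1+c}2\,\frac{1+i\xi}{1-i\xi}+\frac{1-c}2\,\frac{1-i\xi}{1+i\xi}\Big).$$
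The real part is positive, so by (3) the cost is at most $\theta$. Let $s\uparrow r$.

**Example 3.** For gradients of convex functions,
$$\Gamma_{\mathcal G_L}(r)=\frac{L(1-r)^2}{r(2-r)}.$$

We take $L=1$. For general $L$, multiply $K$ and $C$ below by $L$. Put
$$t=\frac{1-r}{2-r},\qquad\theta=\frac{t(1-r)}r,\qquad c=r(2-r)(1+r).$$

*The scheme.* Let $\alpha=1-r\zeta$, $\beta=2+r-r\zeta$, and
$$Y=\frac{t\beta}{\alpha},\qquad G=\frac{\zeta\beta}c,\qquad K=\frac{t(1-\zeta)\beta}c-\theta .$$
Since $\beta=c/r$ at $\zeta=r$, conditions (4) hold.

Let $B=\nabla f$ with $f(0)=0$ and $B(0)=0$, and put $\phi=f-\frac12\|B\|^2$. The standard inequality
$$f(u)\ge f(v)+\langle B(v),u-v\rangle+\tfrac12\|B(u)-B(v)\|^2$$
is equivalent to
$$\langle B(v),(v-B(v))-(u-B(u))\rangle\ge\phi(v)-\phi(u).$$
Let $y=Yx$ and $b=B(y)$. Take $v=y_k$, and combine the cases $u=y_{k-1}$ and $u=0$ with weights $r^2$ and $1-r^2$. Multiply by $r^{-2k}$ and sum over $k$. The series converge absolutely because $|\phi(v)|\le\frac12\|v\|^2$, and the terms with $\phi$ cancel. We obtain $[b,\alpha(y-b)]\ge0$, the weighted inequality of Lessard et al. (2016). Equivalently,
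$$t[b,\beta x]\ge[b,\alpha b]. \tag{11}$$

On $|\zeta|=1$ put $\omega=\operatorname{Re}\alpha>0$. Direct expansion gives
$$\overline{\zeta\beta}=\beta-2\omega(1-\bar\zeta),\qquad\operatorname{Re}\big((1-\zeta)\beta\big)=\omega|1-\zeta|^2 .$$
Together with (3) and (11), these identities yield
$$ct\,[\Psi(B,x)+\theta x,x]=t[\zeta\beta\,b,x]+t^2[(1-\zeta)\beta\,x,x]\ge\int\omega\,\|\hat b-t(1-\bar\zeta)\hat x\|^2\ge0 .$$
So the cost is at most $\theta$.

*The chain.* The construction is in the spirit of Drori and Taylor (2022). Let $\Omega$ be the closed convex hull of the vectors
$$v_k=-t\,d_{k+1}e_{k+1}+\theta\sum_{i\ge k+2}d_ie_i\qquad(k\ge0),$$
and put $C(z)=P_\Omega(z-d)-\theta d$. The projection $P_\Omega$ is the $1$-Lipschitz gradient of a convex function, so $C\in\mathcal G_1(\ell^2)$. Since $v_k\to0$, we have $0\in\Omega$ and $C(d)=-\theta d$.

Let $z\in V_j$, let $v$ be the projection of $z-d$ onto $\operatorname{conv}(v_0,\dots,v_j)$, and put $\pi=z-d-v$. Then $v-\theta d\in V_{j+1}$, and the coordinates of $\pi$ satisfy
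$$\pi_i=-(1+\theta)d_i\quad(i\ge j+2),\qquad\pi_{j+1}\le-(1-t)d_{j+1}=-r(1+\theta)d_{j+1}.$$
Since $\theta\sum_{i\ge k+2}d_i^2=\frac{tr}{1+r}d_{k+1}^2$ for all $k$, we get for $k>j$
$$\langle v_k,\pi\rangle=\frac{(1+\theta)t}{1+r}\,d_{k+1}^2\le\frac{(1+\theta)t}{1+r}\,r^2d_{j+1}^2\le\langle v_j,\pi\rangle\le\langle v,\pi\rangle .$$
For $k\le j$, the inequality $\langle v_k,\pi\rangle\le\langle v,\pi\rangle$ holds by the choice of $v$. Hence $v=P_\Omega(z-d)$ and $C(z)\in V_{j+1}$. Thus $C$ is a chain.

The three examples combine into an exact result.

**Theorem 4.1** *Let $H$ be infinite-dimensional. Consider the problems (VI) with $B_1\in\mathcal G_{L_1}(H)$, $B_2\in\mathcal S_{L_2}(H)$ and $B_3\in\mathcal C_{L_3}(H)$, where one or two of these terms may be absent. The optimal ratio $\rho_*$ per round is the unique root of (1) in $(0,1)$.*

*No deterministic $N$-round method guarantees a relative error below $\rho_*^N$, even for $A=\gamma I$. For every $r\in(\rho_*,1)$, Algorithm 3.1 with the schemes of Examples 1–3, with $s$ close to $r$, satisfies (6). It uses one resolvent of $A$ and one evaluation of each $B_l$ per round.*

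*Proof* The left side of (1) is $\sum_l\Gamma_{\mathcal B_l}(r)$. It is continuous and decreases strictly from $+\infty$ to $0$, so Theorem 3.3 gives the value of $\rho_*$ and the lower bound. If $r>\rho_*$ and $s$ is close to $r$, the costs add up to less than $\gamma$, and Theorem 3.1 applies. Each of the three schemes has $K(0)>0$, so $\mu>0$. ◻

With $B_1$ alone, (1) gives $\rho_*=1-\sqrt{\gamma/(L_1+\gamma)}$. This is the known ratio of the triple momentum method, here for an operator $A$ that need not be a subdifferential.

**Example 4.** We return to the setting of Hieu et al. (2021), in which $p=1$ and $\mathcal B=\mathcal M_L$. We show that, for all sufficiently small $\gamma/L$,
$$1-0.77\,\gamma/L\ \le\ \rho_*\ \le\ 1-0.59\,\gamma/L, \tag{12}$$
and that the upper bound is reached with width one. For comparison, (FRB) with $\lambda<1/(2L)$ has ratio $1/(1+\lambda\gamma)>1-0.5\,\gamma/L$ already for $A=\gamma I$ and $B=0$.

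Regard all functions as functions of $\zeta$. Let $\Delta=|r-\zeta|^2$ on $|\zeta|=1$, and take
$$Z=-10\zeta^{-1}+3+4\zeta+2\zeta^2 .$$
Write $\Delta Z=\tilde Y-\overline{\tilde G}$ with real polynomials $\tilde Y,\tilde G$ and $\tilde G(0)=0$. As $r\to1$,
$$\tilde Y\to12+3\zeta-2\zeta^3,\qquad\tilde G\to23\zeta-10\zeta^2,$$
so both $\tilde Y(r)$ and $\tilde G(r)$ tend to $13$. For $r$ near $1$ put $Y=\tilde Y/\tilde Y(r)$, $G=\tilde G/\tilde G(r)$ and $b=B(Yx)$. Monotonicity gives $[b,\tilde Yx]\ge0$. Since $r-\zeta$ acts as $r(I-S)$, the Lipschitz condition then gives
$$[\tilde Gb,x]\ge-[b,\Delta Zx]\ge-L\,\|(r-\zeta)Yx\|_r\,\|(r-\zeta)Zx\|_r .$$

Let $\eta=\|Z\|_2/\|Y\|_2$, where $\|\cdot\|_2$ is the Euclidean norm of the coefficients. Let $h$ be the real polynomial with
$$\operatorname{Re}h=\frac{L\Delta}{2\tilde G(r)}\big(\eta|Y|^2+\eta^{-1}|Z|^2\big)\quad\text{on }|\zeta|=1,$$
and put $K=h-h(r)$. By (3) and the arithmetic–geometric mean inequality, the cost is at most $h(r)$. The Poisson kernel at $r$ is $(1-r^2)/\Delta$, so
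$$h(r)=\frac{L(1-r^2)\|Y\|_2\|Z\|_2}{\tilde G(r)}=\Big(\frac{2\sqrt{157\cdot129}}{169}+o(1)\Big)L(1-r).$$
The constant is less than $1.69<1/0.59$. This proves the upper bound in (12). Also $K(0)=h(0)-h(r)>0$ for $r$ near $1$.

The lower bound comes from the half-disc studied by Shugart and Altschuler (2025). Let $z(\zeta)=\sum_{j\ge-1}z_j\zeta^j$, with real coefficients and $z_{-1}<0$, map the unit disc conformally onto the exterior of $\{|z|\le L,\ \operatorname{Re}z\ge0\}$. Then $z(1)=0$, and their Corollary 2.15 gives $z'(1)=3\sqrt3L/4$.

The Toeplitz matrix $(z_{k-j})_{j,k\ge1}$ is a chain. It is monotone and has norm at most $L$, because its symbol takes values in the half-disc. It maps $d$ to $z(r)d$ plus a multiple of $e_1$, which can be subtracted by (C2). Hence
$$\Gamma_{\mathcal M_L}(r)\ge-z(r)=\big(3\sqrt3/4+o(1)\big)L(1-r).$$
Since $0.77\cdot3\sqrt3/4>1$, the Claim in the proof of Theorem 3.3 completes the proof of (12).

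## 5 Conclusions

For admissible classes of forward operators, the optimal deterministic convergence ratio per round is determined by an additive cost function. It does not change when $\gamma I$ is replaced by an arbitrary maximally monotone, $\gamma$-strongly monotone operator, and it is approached by forward–backward methods with constant coefficients. For sums of gradient, skew and cocoercive terms, both the ratio and the methods are explicit. Two questions remain open: the value of $\Gamma_{\mathcal M_L}$, and whether schemes of width one can approach it.
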